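# THE $L_1$ DISTORTION MODEL: A SHORT PROOF OF THE FORMULA FOR ITS LOWER PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distortion model surrounds a probability measure on a finite space with a ball, for the distance that adds up the absolute differences over all events. Montes, Miranda and Destercke determined its lower probability when the radius is small enough for every singleton to keep a positive lower probability. We give a short, self-contained proof of their theorem. It rests on one averaging inequality, used twice: on the event of interest it gives the lower bound, and on singletons it shows that the candidate minimiser is a probability measure.

**Keywords:** Neighbourhood models, lower probabilities, $L_1$ distance, averaging.

## 1. Introduction and reminders

Neighbourhood models account for doubts about a probability measure by replacing it with a ball of probability measures. The one considered here was introduced by Montes, Miranda and Destercke [6, Sec. 4], and has three ingredients:

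- A probability measure $P_0$ on a finite space $\mathcal X$ with $n\ge 2$ elements. We write $\mathbb P(\mathcal X)$ for the set of all probability measures on $\mathcal X$.
- The distance $d_{L_1}(P,Q)=\sum_{B\subseteq\mathcal X}|P(B)-Q(B)|$, where the sum runs over all events and not only over singletons.
- A distortion parameter $\delta>0$.

They determine a credal set and its lower probability:
$$
B^\delta_{d_{L_1}}(P_0)=\{P\in\mathbb P(\mathcal X)\mid d_{L_1}(P,P_0)\le\delta\},\qquad
\underline P_{L_1}(A)=\inf\{P(A)\mid P\in B^\delta_{d_{L_1}}(P_0)\}.
$$
Since $\underline P_{L_1}(\emptyset)=0$ and $\underline P_{L_1}(\mathcal X)=1$, only the *non-trivial* events $A\ne\emptyset,\mathcal X$ need attention.

The main theorem of [6], its Theorem 11, computes $\underline P_{L_1}$ when all singletons have positive lower probability. The only earlier proof we know of is the original one, a calculation of several pages [6, App. A]. Related work concerns other neighbourhoods: those of the total variation distance [2, 4], the chi-squared divergence [2], and the Euclidean distance and Kullback–Leibler divergence [5].

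We keep the minimiser found in [6], and prove both its optimality and its non-negativity by averaging over events that are alike with respect to $A$. Averaging over symmetries is a standard device in convex optimisation (see [1, Exercise 4.4] or [3, Sec. 1]). No result from these references is used in the proofs.

Section 2 states the inequality and the theorem, Section 3 compares the argument with the original one, and Section 4 concludes. The proofs are in Appendix A. Appendix B contains two complements, on which those proofs do not depend.

## 2. Lower probability of the $L_1$ model

### 2.1. An averaging inequality

Call *perturbation* an additive real function $h$ on the events of $\mathcal X$ with $h(\mathcal X)=0$, and let
$$
\|h\|=\sum_{B\subseteq\mathcal X}|h(B)|,
$$
so that $d_{L_1}(P,P_0)=\|P-P_0\|$. For a non-trivial event $A$ with $|A|=k$, consider the perturbation
$$
u_A(B)=\frac{|B\cap A|}{k}-\frac{|B\cap A^c|}{n-k},
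$$
which spreads mass $1$ evenly over $A$ and mass $-1$ evenly over $A^c$. There are $\binom kl\binom{n-k}j$ events with $l$ elements in $A$ and $j$ elements in $A^c$. Hence, as noted in [6, Sec. 4.1],
$$
\|u_A\|=\varphi(n,k):=\sum_{l=0}^{k}\sum_{j=0}^{n-k}\binom kl\binom{n-k}{j}\left|\frac lk-\frac{j}{n-k}\right|. \tag{1}
$$
This number is positive, because $u_A(A)=1$. The next lemma says that no way of moving mass between $A$ and $A^c$ is cheaper than moving it evenly.

**Lemma 1.** *For every perturbation $h$ and every non-trivial event $A$,*
$$
\varphi(n,|A|)\,|h(A)|\le\|h\|.
$$

### 2.2. The formula

**Theorem 2** ([6, Thm. 11]). *Let $P_0\in\mathbb P(\mathcal X)$ and $\delta>0$ satisfy*
$$
P_0(\{x\})-\frac{\delta}{\varphi(n,1)}\ge 0\quad\forall x\in\mathcal X. \tag{2}
$$
*Then, for every non-trivial event $A$,*
$$
\underline P_{L_1}(A)=P_0(A)-\frac{\delta}{\varphi(n,|A|)}. \tag{3}
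$$

The hypothesis in [6] is Equation (2) with strict inequality, so this is the full theorem together with its boundary case.

**Example 1.** *Let $P_0$ be uniform on $\{x_1,x_2,x_3,x_4\}$ and $\delta=1$. Then $\varphi(4,1)=\varphi(4,3)=8$ and $\varphi(4,2)=6$, so events with one, two and three elements have lower probabilities $\frac18$, $\frac13$ and $\frac58$. For $A=\{x_1,x_2\}$, the minimum is attained by $P_0-\frac16u_A=(\frac16,\frac16,\frac13,\frac13)$.* ♦

## 3. Comparative analysis of the two proofs

Both proofs use the candidate $P=P_0-\frac{\delta}{\varphi(n,k)}u_A$, where $k=|A|$, which is due to [6, Eq. (21)]. They differ in how its two required properties are established.

### 3.1. Optimality

In [6], a competitor is written as $P$ plus one correction for each point. The events are sorted by their size and by the size of their intersection with $A$. The absolute values are then removed by locating a change of sign for each size, and the coefficients of the corrections are counted on both sides of that threshold. Finally, the resulting binomial sums are matched with a second expansion of $\varphi$. The outcome is a shifted form of Lemma 1.

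Here the same classes of events appear, but the whole difference from $P_0$ is averaged over each class before absolute values are taken. Each class then yields exactly one term of Equation (1). The corrections, the thresholds, the binomial identities and the second expansion of $\varphi$ are no longer needed.

### 3.2. Non-negativity

Step (1) of the original proof identifies $P(\{x\})$ with $\underline P_{L_1}(\{x\})$ for $x\in A$. These numbers can differ: in Example 1 they are $\frac16$ and $\frac18$. What the step needs is the inequality $P(\{x\})\ge P_0(\{x\})-\delta/\varphi(n,1)$. Lemma 1 supplies it at no extra cost, because it holds for every perturbation $h$, whether or not $P_0+h$ is known to be non-negative.

## 4. Conclusions

Under Equation (2), the lower probability of the $L_1$ model follows from one average and the triangle inequality. Appendix B shows that this condition is also necessary for Equation (3) to hold on all non-trivial events. The problem raised in [6, App. B.3], of finding an expression valid for all events and larger $\delta$, is not settled here.

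## Appendix A. Proofs

*Proof of Lemma 1.* Let $k=|A|$, and partition the events into the classes
$$
\mathcal C_{l,j}=\{B\subseteq\mathcal X : |B\cap A|=l,\ |B\cap A^c|=j\},\qquad 0\le l\le k,\quad 0\le j\le n-k.
$$
An event drawn uniformly from $\mathcal C_{l,j}$ contains each point of $A$ with probability $\frac lk$, and each point of $A^c$ with probability $\frac j{n-k}$. Since $h$ is additive and $h(A^c)=-h(A)$,
$$
\frac1{|\mathcal C_{l,j}|}\sum_{B\in\mathcal C_{l,j}}h(B)=\frac lk\,h(A)+\frac j{n-k}\,h(A^c)=\left(\frac lk-\frac j{n-k}\right)h(A).
$$
The triangle inequality within each class now gives
$$
\|h\|\ge\sum_{l,j}\Bigg|\sum_{B\in\mathcal C_{l,j}}h(B)\Bigg|
=\sum_{l,j}\binom kl\binom{n-k}j\left|\frac lk-\frac j{n-k}\right||h(A)|
=\varphi(n,k)\,|h(A)|.\qquad\square
$$

*Proof of Theorem 2.* For any $Q\in B^\delta_{d_{L_1}}(P_0)$, Lemma 1 applied to $Q-P_0$ gives $Q(A)\ge P_0(A)-\delta/\varphi(n,|A|)$.

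To attain this bound, take $h=-\frac{\delta}{\varphi(n,|A|)}u_A$, so that $\|h\|=\delta$ by Equation (1). Lemma 1 applied to a singleton, together with Equation (2), gives
$$
|h(\{x\})|\le\frac{\delta}{\varphi(n,1)}\le P_0(\{x\})\quad\forall x\in\mathcal X.
$$
Thus $P=P_0+h$ is non-negative, and it has total mass $1$. It therefore belongs to $B^\delta_{d_{L_1}}(P_0)$, and $P(A)=P_0(A)-\delta/\varphi(n,|A|)$ because $u_A(A)=1$. $\square$

## Appendix B. Additional results

### B.1. Singletons under an arbitrary distortion

**Proposition 3.** *For every $P_0\in\mathbb P(\mathcal X)$, $\delta>0$ and $x\in\mathcal X$,*
$$
\underline P_{L_1}(\{x\})=\max\left\{0,\ P_0(\{x\})-\frac{\delta}{\varphi(n,1)}\right\}.
$$

*Proof.* The inequality $\ge$ follows from Lemma 1 and the non-negativity of probabilities. For the converse, let $t=\min\{P_0(\{x\}),\delta/\varphi(n,1)\}$. Passing from $P_0$ to $P_0-tu_{\{x\}}$ lowers only the mass of $x$, and lowers it to the stated value. The result is a probability measure at distance $t\varphi(n,1)\le\delta$ from $P_0$. $\square$

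Hence Equation (3) holds for all non-trivial events if and only if Equation (2) does. Moreover, the positivity hypothesis of [6] is the same whether it is imposed on the right-hand side of Equation (3) or on the lower envelope itself.

### B.2. Other symmetric distances

**Proposition 4.** *Let $N$ be a norm on perturbations that is invariant under permutations of $\mathcal X$, and let $c_k=N(u_A)$ for $|A|=k$, $1\le k\le n-1$. If $0<\delta\le c_1\min_xP_0(\{x\})$, then for every non-trivial event $A$,*
$$
\min\{P(A)\mid P\in\mathbb P(\mathcal X),\ N(P-P_0)\le\delta\}=P_0(A)-\frac\delta{c_{|A|}}.
$$

*Proof.* Average a perturbation $h$ over the permutations that map $A$ onto itself. This spreads $h(A)$ evenly over $A$ and $-h(A)$ evenly over $A^c$, so the average is $h(A)u_A$. Invariance and the triangle inequality give $c_{|A|}|h(A)|\le N(h)$. With this in place of Lemma 1, the proof of Theorem 2 applies, replacing $\|\cdot\|$ by $N$ and $\varphi(n,k)$ by $c_k$. $\square$

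For the total variation distance $c_k=1$, which recovers, in this range of $\delta$, the formula of [4] quoted in [6, Thm. 2]. For the Euclidean distance between mass functions, studied in [5], $c_k=\sqrt{n/(k(n-k))}$.
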